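# What Does a Wide Range of Qualities Cost in Pairwise Comparisons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison between two items of very different quality has an almost certain outcome and says little about the size of the difference. The minimax bounds of Shah et al. for the Thurstone and Bradley–Terry–Luce (BTL) models account for this through the variance $\kappa$ of the most lopsided comparison, which is exponentially small in the range of the qualities. Their upper and lower bounds differ by factors of order $\kappa^{-3}$ and $\kappa^{-2}$ in the two models. For qualities with a given range, we determine the minimax risk in the Laplacian semi-norm up to a power of $\log(1/\kappa)$, on every comparison graph and at every sample size. The risk is governed by a weighted relaxation of the independence number of the graph. As consequences, graphs with nearly the same spectrum can have exponentially different risks, low-degree expanders can be exponentially worse than the complete graph, and maximum likelihood can be exponentially suboptimal.

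## 1 Introduction

Anyone who collects judgements from people must decide whether to ask for numeric scores (*cardinal* measurements) or for comparisons (*ordinal* measurements). Shah et al. [1] gave this decision a statistical basis by bounding the minimax risk under the Thurstone [3] and BTL [4] models. With $d$ items, $n$ comparisons and noise level $\sigma$, they found a risk of order $d\sigma^2/n$ in the semi-norm induced by the comparison graph, whatever its topology.

This rate treats the range of the qualities as a constant multiple of $\sigma$. However, comparisons are most attractive when their noise is low, and the range is then many multiples of $\sigma$. In that regime the upper and lower bounds of [1] are exponentially far apart. They do not say whether a wide range is really costly, or whether the cost depends on which pairs are compared.

We answer both questions. We define a combinatorial quantity $\Gamma$ of the comparison graph and show that the minimax risk is $\sigma^2\Gamma/n$, up to a factor that is polynomial in the ratio of range to noise and free of $n$, $d$ and the graph. No condition is placed on the degrees, the spectral gap or the number of repetitions of a pair.

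The quantity $\Gamma$ looks for many groups of items that are rarely compared with one another. If these groups lie at the top of the range and all other items at the bottom, each group has to be located from lopsided comparisons. The main work of the paper is to show that this is essentially the only obstruction. Maximum likelihood does not attain the resulting rate, so we construct a different estimator.

## 2 Cardinal and Ordinal Measurements under an Even Budget

There are $d\ge2$ items with qualities $w\in\mathbb R^d$. A *design* is a connected multigraph $G=([d],E)$, fixed in advance, with one edge for each of the $n$ comparisons. Orient the edges arbitrarily, and for $e=(i,j)$ and any vector $w$ write $w_e=w_i-w_j$. The outcomes $y_e\in\{0,1\}$ are independent, with
$$\mathbb P(y_e=1)=F(w_e/\sigma).$$
Here $F$ is the standard Gaussian c.d.f. in the Thurstone model, and $F(t)=1/(1+e^{-t})$ in the BTL model.

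We consider two parameter sets:
$$\mathcal W=\{w:\mathbf 1^Tw=0,\ \max_iw_i-\min_iw_i\le2B\},\qquad \mathcal W^\circ=\{w:\mathbf 1^Tw=0,\ \|w\|_\infty\le B\}.$$
The set $\mathcal W$ arises when qualities lie anywhere in $[-B,B]$ and are then centered. It is the usual class of bounded dynamic range [11, 12]. Its subset $\mathcal W^\circ$, in which the bound is imposed after centering, is the class used in [1].

As in [1], $B$ and $\sigma$ are known. Put
$$b=B/\sigma,\qquad v(t)=F(t)(1-F(t)),\qquad \kappa=v(2b),\qquad \ell=\log(1/\kappa).$$
We assume $b\ge1$ throughout, since $\kappa$ is of constant order otherwise. Then $\ell$ is of order $b^2$ in the Thurstone model and of order $b$ in the BTL model. The letters $c,C$ denote positive numerical constants that may change from line to line.

We begin with two designs that spread the budget evenly. Let $\mathfrak M_2=\inf_{\hat w}\sup_{w\in\mathcal W^\circ}\frac1d\mathbb E\|\hat w-w\|_2^2$.

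**Theorem 1.** *Consider the Thurstone model with $d$ even.*

- *If all pairs are compared equally often, let $r=\min\{1,(d+1/\kappa)/n\}$.*
- *If the items are split into two equal halves and only the pairs across the split are compared, all equally often, let $r=\min\{1,d/(\kappa n)\}$.*

*In both cases*
$$c\,\ell^{-1}\sigma^2r\ \le\ \mathfrak M_2\ \le\ C\ell^{35}\sigma^2r .$$

For the first design, Theorem 1 of [1] places $\mathfrak M_2$ between multiples of $\kappa\,d\sigma^2/n$ and $\kappa^{-2}d\sigma^2/n$ when $n$ is large.

By comparison, averaging $n/d$ cardinal scores per item, each with noise variance $\sigma_c^2$, gives a risk of $d\sigma_c^2/n$ per item. Suppose $n\ge d/\kappa$ and ignore powers of $\ell$. The first design then beats scoring when $\sigma_c^2/\sigma^2$ exceeds $1+1/(\kappa d)$, while the second does so only when the ratio exceeds $1/\kappa$. The break-even point therefore depends on both the number of items and the choice of pairs.

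## 3 Bounds for General Designs and the Role of Topology

For an arbitrary design we use the loss of Theorem 2 of [1], the squared semi-norm of the standardized Laplacian:
$$\mathfrak M(\mathcal W)=\inf_{\hat w}\sup_{w\in\mathcal W}\ \mathbb E\Big[\frac1n\sum_{e\in E}(\hat w_e-w_e)^2\Big].$$

Let $\deg i$ be the number of comparisons involving item $i$, and let $\operatorname{vol}A=\sum_{i\in A}\deg i$. Let $\partial A$ be the set of comparisons with exactly one item in $A$. A *family* is a collection of disjoint nonempty sets $A_1,\dots,A_k\subseteq[d]$, which need not cover $[d]$. Write $\operatorname{cr}(A_j)$ for the number of comparisons between $A_j$ and the other sets of the family. Define
$$\Gamma=\max_{\text{families}}\ \sum_j\frac{\operatorname{vol}A_j}{1+\operatorname{cr}(A_j)+\kappa\operatorname{vol}A_j}.\tag{1}$$
This quantity satisfies
$$\max\Big\{\frac d3,\ \frac{2n}{1+2\kappa n}\Big\}\ \le\ \Gamma\ \le\ \sum_i\min\{\deg i,1/\kappa\}\ \le\ \frac d\kappa.\tag{2}$$
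The lower bounds come from the family of all singletons and the family $\{[d]\}$. The upper bound holds because each term of (1) is at most $\min\{\operatorname{vol}A_j,1/\kappa\}$.

**Theorem 2.A (Thurstone).** *For every design,*
$$c\,\ell^{-1}\frac{\sigma^2\Gamma}{n}\ \le\ \mathfrak M(\mathcal W)\ \le\ C\ell^{35}\frac{\sigma^2\Gamma}{n}.$$

**Theorem 2.B (BTL).** *For every design,*
$$c\,\frac{\sigma^2\Gamma}{n}\ \le\ \mathfrak M(\mathcal W)\ \le\ C\ell^{35}\frac{\sigma^2\Gamma}{n}.$$

**Theorem 2.C (The subset $\mathcal W^\circ$).** *In both models $\mathfrak M(\mathcal W^\circ)$ obeys the same upper bound. It obeys the same lower bound with $\Gamma$ replaced by*
$$\Gamma^\circ=\sup_{w\in\mathcal W^\circ}\ \max_{\text{families}}\ \sum_j\frac{|\partial A_j|}{1+\sum_{e\in\partial A_j}v(w_e/\sigma)}.$$

Taking $w=0$ and all singletons gives $\Gamma^\circ\ge4d/5$. If $d$ is even, some bisection cuts at least half of the comparisons. Placing its sides at $\pm B$ gives $\Gamma^\circ\ge n/(2+\kappa n)$. Thus every design with even $d$ has
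$$\Gamma^\circ\ge c\,(d+\min\{n,1/\kappa\}).\tag{3}$$

In units of $\sigma^2/n$, Theorem 2 of [1] gives the upper bound $Cd/\kappa^2$ in both models. Under a condition on $n$, it gives the lower bounds $c\kappa d$ (Thurstone) and $cd$ (BTL). Up to numerical constants, all of these follow from Theorem 2.C and (2). On $\mathcal W$ our bounds match up to powers of $\ell$ for every design. On $\mathcal W^\circ$ we show that they match for the designs in Examples 1 and 2 below, and we do not claim this for every design.

**Proof Sketch.** **Lower bound:** Put the sets of a family near $B$ and all other items near $-B$. Shift each set up or down by an amount that the data cannot reliably detect, and apply Assouad's method [21].

**Upper bound:** Comparisons between items of similar quality carry a constant amount of information. The others may carry only about $\kappa$. The key lemma shows that, for any grouping of the items into levels, the comparisons within levels control all but about $\kappa\Gamma$ directions of $w$. We prove it by duality: if it failed, there would be an embedding of the items from which one could extract a family violating (1).

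The levels are unknown, and a few misplaced items can overwhelm the signal in the lopsided comparisons. We therefore first run an iteration that contracts an exponential moment of the error, branching over the uncontrolled directions. After a refinement step, this gives a list of candidates of complexity about $\kappa\Gamma$, one of which is accurate. Tests on held-out comparisons then select from the list, at a cost of $1/\kappa$ per unit of complexity. Appendix B has the full proof. ∎

The upper bounds of [1] are attained by constrained maximum likelihood. No sharper analysis of that estimator could give Theorem 2.B.

**Proposition 3.** *In the BTL model, for all sufficiently large $b$, there is a design on which the maximum likelihood estimator, constrained to $\mathcal W$ or to $\mathcal W^\circ$, has risk at least $\frac15e^{b/4}\sigma^2\Gamma/n$ at some $w\in\mathcal W^\circ$.*

The closest earlier results are [1] and its journal version [2], which covers more link functions and retains an exponential gap. Hajek et al. [5] and Lee and Courtade [6] study the dependence of the risk on the Laplacian spectrum. Hendrickx et al. [7] find the local minimax rate for BTL when each edge is sampled many times. Bong and Rinaldo [8] and Chen [9] bound the error of maximum likelihood through the Fisher information at the true vector, provided that this information is large enough. The recent entrywise bounds of Han et al. [10] and Yang and Ma [11] hold on general graphs, but require a spectral gap and contain factors exponential in the range.

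To our knowledge, no earlier result determines the exponential dependence on the range for arbitrary designs and sample sizes. The independence number does appear in a lower bound of Pananjady et al. [13] for permutation-based models, where it measures a failure of identifiability.

Our proof borrows several tools. Semidefinite reweighting of comparisons was used by Yang et al. [14]. The rounding of embeddings draws on work on higher-order Cheeger inequalities [15, 16, 17] and on ball growing [18]. The selection step follows the test-based approach of Birgé [19] and Baraud et al. [20].

We close the section by evaluating the bounds on four kinds of design. Where it appears, $m\ge1$ is the common number of comparisons of each adjacent pair.

**1. Complete graph and dumbbell.** On the complete graph, let $S$ be the union of a family. A set with $|A_j|\le|S|/2$ has $\operatorname{cr}(A_j)\ge m|A_j||S|/2$, so it contributes at most $2d/|S|$ to (1). At most one set is larger. Hence $\Gamma\le2d+\min\{2n,1/\kappa\}$.

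The dumbbell consists of two equal cliques joined by an edge. Restricting a family to each clique gives two families whose values sum to at least the original value, so twice the same bound holds. By (2) and (3), both graphs have
$$\Gamma\asymp d+\min\{n,1/\kappa\},$$
and $\Gamma^\circ\ge c\Gamma$ for even $d$. No design with the same $n$ and $d$ has a smaller order of $\Gamma$.

**2. Bipartite graphs.** Allow arbitrary multiplicities. Taking the singletons of the better side shows that
$$\Gamma\asymp\sum_i\min\{\deg i,1/\kappa\},$$
the largest order that (2) permits. If the sides have equal size, placing them at $\pm B$ gives $\Gamma^\circ\ge c\Gamma$.

For both designs of Theorem 1, all nonzero eigenvalues of the standardized Laplacian lie in $[2/d,4/d]$. Yet their values of $\Gamma$ differ by a factor of order $\min\{d,1/\kappa\}$ once $n\ge d/\kappa$.

**3. Degree-$k$ expanders.** Any $k$-regular graph with $k\le d/2$ has an independent set of size $\lfloor d/(2k)\rfloor$, and this set has at most $d/2$ neighbors. Put the neighbors at $-B$. Put equally many items, including the independent set, at $B$, and put the rest at $0$. If $mk\ge1/\kappa$, this gives $\Gamma^\circ\ge d/(8k\kappa)$. Low-degree expanders, which [1] recommends for a fixed range, are therefore exponentially worse than the complete graph when the range is wide and $d\ge1/\kappa$.

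**4. Any simple graph with a very wide range.** Let $\alpha$ be the independence number, and suppose $m\ge1/\kappa\ge d^2$. At most $\alpha$ sets of a family have $\operatorname{cr}(A_j)=0$. The others have $\operatorname{cr}(A_j)\ge m$ and together contribute at most $2n/m\le d^2$. Using a maximum independent set for the lower bound, we get
$$\frac{\alpha}{2\kappa}\le\Gamma\le\frac{2\alpha}\kappa.$$
With $\ell\asymp\log d$, the risk $\mathfrak M(\mathcal W)$ thus determines $\alpha$ up to a power of $\log d$. Approximating $\alpha$ within $d^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [22]. So no polynomial-time computable quantity can replace $\Gamma$ in Theorems 2.A and 2.B unless P = NP.

## 4 Conclusion

Up to powers of $\log(1/\kappa)$, the cost of a wide range of qualities is captured by replacing the number of items $d$ with $\Gamma$. A designer who expects a wide range should avoid leaving many groups of items uncompared with one another. A large spectral gap does not ensure this.

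Three questions remain open. The exponent $35$ has not been optimized, and the correct power of $\ell$ is unknown. Our estimator is not computationally efficient. Finally, the rate on $\mathcal W^\circ$ is undetermined for designs in which $\Gamma^\circ$ is much smaller than $\Gamma$.

---

Appendix A collects standard facts, and Appendix B contains the proofs.

## A Review of Standard Facts

### A.1 The link functions

In the BTL model $F'=v$. In the Thurstone model, the hazard rate $F'/(1-F)$ lies between $\sqrt{2/\pi}$ and $1+t$ for $t\ge0$. Set $h=1$ for BTL and $h=b$ for Thurstone. By symmetry, on $[-2b,2b]$ both models satisfy
$$v/2\le F'\le\min\{1,6hv\},\qquad |(\log v)'|\le6h.\tag{4}$$
Also $\kappa\le e^{-2b}$ for BTL and $\kappa\le e^{-2b^2}$ for Thurstone. Hence $\ell\ge2$, $b\le\ell$ and $h^2\le\ell$.

### A.2 The two-point bound

The KL divergence from $\mathrm{Ber}(p)$ to $\mathrm{Ber}(q)$ is at most $(p-q)^2/(q(1-q))$. Two distributions with KL divergence at most $1/2$ have total variation distance at most $1/2$, by Pinsker's inequality. If a real parameter differs by $2\delta$ between them, the average of the two mean squared errors of any estimator is then at least $\delta^2/2$. See [21, Chapter 2].

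### A.3 Concentration, nets and duality

A binomial variable with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$. A centered variable with $|Y|\le1$ satisfies $\mathbb Ee^Y\le e^{\operatorname{Var}Y}$.

A Euclidean ball of radius $r$ in dimension $k$ has an $\varepsilon$-net of size at most $(1+2r/\varepsilon)^k$.

If $\Psi$ is continuous on a product of compact convex subsets of Euclidean spaces, convex in its first argument and concave in its second, then $\min_x\max_y\Psi=\max_y\min_x\Psi$ [23].

## B Proofs

Rescale so that $\sigma=1$. Both the model and the loss are invariant under shifts, so in the upper bound we may take $w\in[-b,b]^d$ without centering.

For $E'\subseteq E$ and $S\subseteq[d]$, let $E'[S]$ be the edges of $E'$ with both ends in $S$. For vertex weights $\mu$ and edge weights $\omega\ge0$, write
$$\|f\|_\mu^2=\sum_i\mu_if_i^2,\qquad \mathcal E_\omega(f)=\sum_e\omega_ef_e^2=f^TL_\omega f,\qquad \omega_i^*=\max_{e\ni i}\omega_e.$$
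Let $\operatorname{dist}_\mu$ denote distance in $\|\cdot\|_\mu$.

The upper bound rests on two lemmas, which are proved at the end of this appendix. The first allows us to split the sample even if no pair is compared twice. The second is the key lemma described in the proof sketch.

**Lemma 4.** *For every integer $T\ge1$ there is a partition $E=E_1\cup\dots\cup E_{2T}$ with the following property. Let $t\le2T$ and $1\le a\le1/\kappa$. Let $U\subseteq[d]$ be divided into groups of at most $2/(\kappa a)$ items, and let $a/2\le\mu_i\le\deg i$ for $i\in U$. Suppose that*

1. *the $\mu_i$ either all exceed $1/\kappa$, or all lie in $[\mu_0,2\mu_0]$ for some $\mu_0\le1/\kappa$;*
2. *each $i\in U$ has at most $2\mu_i/a$ edges of $E_t$ to other groups.*

*Then $a|U|\le CT(\ell+\log T)\Gamma$.*

**Lemma 5.** *Fix $T$ and the partition of Lemma 4. There are numbers $K\le C\ell^2$, not depending on $T$, and $R$, with $3\Gamma\le R\le CT\ell^3(\ell+\log T)\Gamma$, for which the following holds. Let $t\le2T$, let $S\subseteq[d]$ be colored with at most $4\ell$ colors, and let $1\le\mu_i\le\deg i$ for $i\in S$. Then there are weights $\omega\ge0$ supported on the monochromatic edges of $E_t[S]$, numbers $\nu_i\in[0,2\mu_i]$, and a subspace $V\subseteq\mathbb R^S$ such that*
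$$\sum_{e\ni i}\omega_e\le\mu_i\ \ (i\in S),\qquad \sum_i\omega_i^*\le R,\qquad \sum_i\nu_i\le R,\qquad \dim V\le2\kappa R,\tag{5}$$
*and, for all $f\in\mathbb R^S$,*
$$\operatorname{dist}_\mu(f,V)^2\le K\,\mathcal E_\omega(f)+2\sum_i\nu_if_i^2.\tag{6}$$

We fix one choice of $(\omega,\nu,V)$ for each input of Lemma 5.

### Proof of Theorem 1

We may assume that estimators are centered. The nonzero eigenvalues of the standardized Laplacian are $2/(d-1)$ for the first design and belong to $\{2/d,4/d\}$ for the second. Hence $2\mathfrak M_2\le\mathfrak M(\mathcal W^\circ)\le4\mathfrak M_2$. Examples 1 and 2 give $\Gamma\le Cnr$ and $\Gamma^\circ\ge cnr$, and Theorem 2.C applies. ∎

### Proof of Theorem 2

**Lower Bounds.** Fix $w^0$ in either parameter set and a family $A_1,\dots,A_k$. For a small constant $c_0\le1/2$, put
$$I_j=\sum_{e\in\partial A_j}v(w_e^0),\qquad \delta_j=\frac{c_0}{h\sqrt{1+I_j}}.$$
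For $s\in\{\pm1\}^k$, let $w^s$ be the centered version of
$$\Big(1-\frac1{hb}\Big)w^0+\sum_js_j\delta_j\mathbf 1_{A_j}.$$
The centered perturbation has sup norm at most $1/h$, so $w^s$ belongs to the same parameter set as $w^0$. Moreover $|w^s_e-w^0_e|\le3/h$. By (4), $v$ changes by at most a constant factor over this distance.

Flipping $s_j$ affects only the comparisons in $\partial A_j$, and changes each of their differences by $2\delta_j$. By (4) and A.2, the resulting KL divergence is at most $Ch^2\delta_j^2I_j\le Cc_0^2\le1/2$.

Let $s$ be uniform. Conditioning on the other signs and using A.2, every estimator satisfies $\mathbb E(\hat w_e-w^s_e)^2\ge\delta_j^2/2$ for $e\in\partial A_j$. Each comparison lies in at most two of the boundaries. So $n$ times the minimax risk is at least
$$\frac14\sum_j|\partial A_j|\,\delta_j^2=\frac{c}{h^2}\sum_j\frac{|\partial A_j|}{1+I_j}.\tag{7}$$
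This proves the lower bound in Theorem 2.C.

For $\mathcal W$, take a family attaining (1). A uniformly random subset of $A_j$ has expected boundary size at least $\operatorname{vol}(A_j)/4$, so we can choose $A_j'\subseteq A_j$ with $|\partial A'_j|\ge\operatorname{vol}(A_j)/4$. Let $w^0$ be the centered version of the vector equal to $b$ on $\bigcup_jA_j'$ and $-b$ elsewhere. For the family $(A'_j)$ we have $I_j\le\operatorname{cr}(A_j)+\kappa\operatorname{vol}A_j$. Hence (7) is at least $c\Gamma/h^2$.

**Upper Bounds.** If $\kappa n\le1$, then $\Gamma\ge2n/3$ by (2), and the zero estimator has $\sum_ew_e^2\le4b^2n\le6\ell^2\Gamma$. So assume $\kappa n>1$.

Let $T=\lceil C_1\ell^{13}\rceil$ for a large constant $C_1$ chosen below. By (2), the number $R$ of Lemma 5 satisfies
$$d\le R,\qquad 1\le\kappa R,\qquad R\le CT\ell^4\Gamma.$$
Put $H=E_{T+1}\cup\dots\cup E_{2T}$. We will construct an estimate $\hat z\in\mathbb R^H$ with
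$$\mathbb E\sum_{e\in H}(\hat z_e-w_e)^2\le C\ell^5TR\le C\ell^{35}\Gamma.\tag{8}$$
Exchanging the two halves of the partition gives the same bound on $E\setminus H$. Projecting the combined estimate onto the convex set $\{(w'_e)_{e\in E}:w'\in\mathcal W\}$, or its analogue for $\mathcal W^\circ$, does not increase the error. So it suffices to prove (8).

***Step 1: A list containing a uniformly accurate vector.*** Set
$$\mu_i=\min\{\deg i,1/\kappa\},\qquad \lambda=\ell^2,\qquad \eta=c_1\ell^{-7},$$
where $c_1\le1$ is a small constant. A *state* is a pair $(S,u)$ with $S\subseteq[d]$ and $u\in[-b,b]^d$. For the analysis, associate with it
$$\Delta=w-u,\qquad f_i=\sinh(\lambda\Delta_i)\ \ (i\in S),\qquad P=\|f\|_\mu^2.$$
We always have $P\le P_{\max}:=de^{5\ell^3}$.

Start from $([d],0)$. In round $t=1,\dots,T-1$, apply Lemma 5 to $t$, $S$, $\mu$ and the coloring $i\mapsto\lfloor u_i\rfloor$. Each state has the following successors.

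- **Discard.** Remove $Z=\{i:\nu_i>\mu_i/400\}$ from $S$. By (5), $\sum_{i\in Z}\mu_i\le400R$.
- **Guess.** Choose $g$ from a fixed $\sqrt d$-net of the ball of radius $\sqrt{P_{\max}}$ in $(V,\|\cdot\|_\mu)$. For $i\in S$, add $s_i/\lambda$ to $u_i$, where $s_i=\operatorname{arsinh}g_i-\operatorname{arsinh}(g_i/2)$.
- **Update.** For $i\in S$, add $\frac\eta{\mu_i}\sum_{e\ni i}\pm\,\omega_e(y_e-F(u_e))$ to $u_i$. The sign is $+$ if $i$ is the first item of $e$ and $-$ otherwise.

After each move, clip $u$ to $[-b,b]^d$. Clipping cannot increase $P$.

The estimator follows every sequence of moves. By A.3 and (5), the number $N$ of sequences satisfies $\log N\le C\ell^3\kappa TR$.

We claim that each state has a move, chosen from $w$ and the state alone, whose new potential $P'$ satisfies
$$\mathbb E[P'\mid\text{earlier rounds}]\le(1-c\ell^{-10})P+CR,\tag{9}$$
with constants that do not depend on $C_1$. Let $P_Z=\sum_{i\in Z}\mu_if_i^2$.

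*Case 1: $P_Z\ge P/800$.* Discarding gives (9).

*Case 2: $P_Z<P/800$ and $K\mathcal E_\omega(f)\le P/200$.* By (6),
$$\operatorname{dist}_\mu(f,V)^2\le P/200+P/200+4P_Z\le3P/200.$$
Guess the net point $g$ nearest to the projection of $f$ on $V$. Then $\|f-g\|_\mu^2\le3P/200+d$.

Since $|s_i|\le\log2$, the map $x\mapsto\sinh(\operatorname{arsinh}x-s_i)$ is 2-Lipschitz. It sends $g_i$ to $g_i/2$, and it sends $f_i$ to its new value $f'_i$ before clipping. Therefore $|f_i'|\le\frac12|f_i|+\frac52|f_i-g_i|$, and
$$P'\le\tfrac12P+13\|f-g\|_\mu^2\le0.7P+13d.$$

*Case 3: $K\mathcal E_\omega(f)>P/200$.* We update. On the support of $\omega$ we have $|u_e|\le1$. By (4), $|F(w_e)-F(u_e)|\ge c\min\{1,|\Delta_e|\}$ there. As $|\Delta_e|\le3b$, we can write
$$F(w_e)-F(u_e)=\theta_e\Delta_e,\qquad c/\ell\le\theta_e\le1.$$
Before clipping, the new error at $i$ is $\bar\Delta_i-\eta\xi_i$, where
$$\bar\Delta_i=\Delta_i-\frac\eta{\mu_i}\sum_{e=\{i,j\}}\omega_e\theta_e(\Delta_i-\Delta_j),\qquad \xi_i=\frac1{\mu_i}\sum_{e\ni i}\pm\,\omega_e(y_e-F(w_e)).$$

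Let $\psi(x)=\sinh^2(\lambda x)$, which is convex. For real $x,x'$,
$$\sinh^2x+\sinh^2x'-2\sinh^2\tfrac{x+x'}2=\cosh(x+x')\,(\cosh(x-x')-1)\ge\tfrac12(\sinh x-\sinh x')^2.$$
The inequality holds because $(\sinh x-\sinh x')^2=(\cosh(x+x')+1)(\cosh(x-x')-1)$.

The number $\bar\Delta_i$ is a convex combination of $\Delta_i$ and the midpoints $(\Delta_i+\Delta_j)/2$, in which the midpoints have weights $2\eta\omega_e\theta_e/\mu_i$. Jensen's inequality and the last display give
$$\bar P:=\sum_{i\in S}\mu_i\psi(\bar\Delta_i)\le P-\eta\sum_e\omega_e\theta_ef_e^2\le(1-c\eta\ell^{-3})P.$$

The outcomes in $E_t$ are independent of the state. So $\xi_i$ is conditionally centered, and (5) gives $|\xi_i|\le1$ and $\mathbb E\xi_i^2\le\omega^*_i/\mu_i\le1$. Since $\psi''(x)=2\lambda^2\cosh(2\lambda x)=2\lambda^2(1+2\psi(x))$ and $\eta\lambda\le1$, Taylor's theorem yields
$$\mathbb EP'\le\bar P+C\eta^2\lambda^2\sum_i\mu_i(1+2\psi(\bar\Delta_i))\,\mathbb E\xi_i^2\le\bar P+C\eta^2\ell^4(R+2\bar P).$$
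For small $c_1$ this implies (9), and the claim is proved.

Follow the moves given by the claim. For large $C_1$, iterating (9) shows that the final state has
$$\mathbb EP\le(1-c\ell^{-10})^{T-1}P_{\max}+C\ell^{10}R\le C\ell^{10}R.$$

We now apply a *repair* to every final state. First return all items with $\deg i>1/\kappa$ to $S$. Then choose any $J\subseteq S$ and reset each $u_i$, $i\in J$, to any point of the grid $\ell^{-1}\mathbb Z\cap[-b,b]$, which has at most $3\ell^2$ points. Call each resulting pair $(S,u)$ an *entry*, and give it the penalty
$$\operatorname{pen}_0=\log N+\kappa d+|J|\log(3\ell^2/\kappa).$$
Summing over all move sequences and all repairs,
$$\sum_{\text{entries}}e^{-\operatorname{pen}_0}\le e^{-\kappa d}(1+\kappa)^d\le1.\tag{10}$$
Items still outside $S$ have $\mu_i=\deg i$. Hence every entry satisfies
$$\operatorname{vol}([d]\setminus S)\le400TR.\tag{11}$$

For the sequence chosen above, repair exactly the items with $|\Delta_i|>1/\ell$, moving each to the grid point nearest $w_i$. At most $400\kappa TR$ items were returned to $S$. Every other repaired item contributed at least $\sinh^2\ell\ge c/\kappa^2$ to $P$. So $\mathbb E|J|\le C\kappa TR$.

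We have obtained an entry $(S^*,u^*)$, determined by $w$ and the outcomes in $E_1,\dots,E_{T-1}$, such that
$$\max_{i\in S^*}|u_i^*-w_i|\le1/\ell\ \text{ always},\qquad \mathbb E\operatorname{pen}_0(S^*,u^*)\le C\ell^3\kappa TR.\tag{12}$$

***Step 2: Refining each entry.*** For each entry $(S,u)$, apply Lemma 5 with $t=T$, the coloring $\lfloor u_i\rfloor$, and now $\mu_i=\deg i$. Let
$$\mathcal B=\{x\in[-b,b]^S:|x_i-u_i|\le1/\ell\text{ for all }i\in S\},\qquad \tilde w\in\arg\min_{x\in\mathcal B}\sum_e\omega_e\Big(\int_0^{x_e}F-y_ex_e\Big).$$

Consider the entry $(S^*,u^*)$, and condition on the data of Step 1. By (12), the restriction of $w$ to $S^*$ lies in $\mathcal B$. On the support of $\omega$, every $x\in\mathcal B$ has $|x_e|\le2$, and $F'\ge c$ on $[-2,2]$. First-order optimality therefore gives
$$c\,\mathcal E_\omega(\tilde w-w)\le\sum_e\omega_e(y_e-F(w_e))(\tilde w_e-w_e)\le\|\Pi\zeta\|_2\,\mathcal E_\omega(\tilde w-w)^{1/2}.$$
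Here $\zeta_e=\sqrt{\omega_e}\,(y_e-F(w_e))$, and $\Pi$ is the orthogonal projection onto $\{(\sqrt{\omega_e}\,x_e)_e:x\in\mathbb R^{S^*}\}$.

A principal submatrix of $\Pi$ has eigenvalues in $[0,1]$, and its rank is at most the number of items that its edges touch. Hence
$$\mathbb E\|\Pi\zeta\|_2^2\le\sum_e\omega_e\Pi_{ee}=\int_0^\infty\sum_{e:\,\omega_e>s}\Pi_{ee}\,ds\le\int_0^\infty|\{i:\omega_i^*>s\}|\,ds\le R.$$
Since $|\tilde w_i-w_i|\le1$ on $S^*$, (5) and (6) now give
$$\mathbb E\operatorname{dist}_\mu(w-\tilde w,V)^2\le C\ell^2R.\tag{13}$$

Next we discretize the directions in $V$. For each entry, let $X:\mathbb R^S\to\mathbb R^{H[S]}$ be the map $x\mapsto(x_e)_e$, which satisfies $\|Xx\|_2^2\le2\|x\|_\mu^2$. Choose an orthonormal basis $o_1,\dots,o_k$ of $XV$, where $k\le2\kappa R$, and form the lattice
$$\Lambda=X\tilde w+\kappa^{-1/2}(\mathbb Zo_1+\dots+\mathbb Zo_k).$$

A *candidate* $\chi$ is an entry together with a point $g\in\Lambda$. Its *prediction* $z$ is the Euclidean projection of $g$ onto the convex set $X\mathcal B$, extended by zero to the rest of $H$. Its penalty is
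$$\operatorname{pen}(\chi)=\operatorname{pen}_0+\kappa\|g-z\|_{H[S]}^2,$$
where a subscript on the norm indicates the coordinates over which the Euclidean norm is taken.

Let $\chi^*$ consist of $(S^*,u^*)$ and the lattice point $g^*$ nearest to $Xw$. Let $z^*$ be its prediction and $Q=\sum_{e\in H[S^*]}(z^*_e-w_e)^2$. Because $Xw\in X\mathcal B$,
$$Q+\|g^*-z^*\|_{H[S^*]}^2\le\|g^*-Xw\|_2^2\le2\operatorname{dist}_\mu(w-\tilde w,V)^2+R/2.$$
Together with (12) and (13), this shows that
$$\mathbb EQ\le C\ell^2R,\qquad \mathbb E\operatorname{pen}(\chi^*)\le C\ell^3\kappa TR,\qquad |z_e^*-w_e|\le4/\ell\ \text{ on }H[S^*].\tag{14}$$

***Step 3: Selecting a candidate.*** The outcomes in $H$ have not been used so far. Take candidates $\chi,\chi'$ with sets $S,S'$ and predictions $z,z'$. For $e\in H[S\cap S']$, put
$$q_e=\frac{F(z_e)+F(z'_e)}2,\qquad \bar v_e=q_e(1-q_e),\qquad \rho_e=\frac{F(z_e')-F(z_e)}{\bar v_e}.$$
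These quantities satisfy
$$\bar v_e\ge\kappa,\qquad v(z_e)\le2\bar v_e,\qquad \frac{|z_e-z_e'|}{4b}\le|\rho_e|\le4.\tag{15}$$
The first bound holds because predictions lie in $[-2b,2b]$, and the second by concavity of $q(1-q)$. The last follows from $|F(z'_e)-F(z_e)|\le2\min\{q_e,1-q_e\}$.

The lower bound on $|\rho_e|$ is immediate if $|\rho_e|>1$. Otherwise $F$ stays within $\bar v_e/2$ of $q_e$ between $z_e$ and $z'_e$. On that interval $v\ge\bar v_e/2$, so $F'\ge\bar v_e/4$ by (4), and the bound follows.

For a small constant $\tau>0$, define the antisymmetric statistic
$$\mathcal T(\chi,\chi')=16\tau\kappa\sum_{e\in H[S\cap S']}\frac{\rho_e\,(y_e-q_e)}{\bar v_e}.$$
Select a candidate $\hat\chi$ that minimizes
$$\operatorname{pen}(\chi)+\sup_{\chi'}\big[\mathcal T(\chi,\chi')-\operatorname{pen}(\chi')\big],$$
and let $\hat z$ be its prediction. The minimum exists because $\mathcal T$ is bounded and only finitely many candidates have penalty below any given level.

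Condition on the outcomes outside $H$, and write $\rho(\chi)$ for the vector $\rho$ of the pair $(\chi^*,\chi)$. By (4), (14) and (15), on its coordinates
$$v(w_e)\le C\bar v_e,\qquad |F(w_e)-F(z^*_e)|\le C\ell\,\bar v_e|w_e-z_e^*|.$$
Since $F(z_e^*)-q_e=-\rho_e\bar v_e/2$, it follows that
$$\mathbb E\,\mathcal T(\chi^*,\chi)\le16\tau\kappa\Big(-\tfrac12\|\rho(\chi)\|_2^2+C\ell\,\|\rho(\chi)\|_2\sqrt Q\Big)\le-4\tau\kappa\|\rho(\chi)\|_2^2+C\kappa\ell^2Q.$$
The centered summands of $\mathcal T$ are independent, are bounded by $64\tau$, and have variances at most $C\tau^2\kappa\rho_e^2$. For small $\tau$, A.3 gives
$$\log\mathbb E\,e^{\mathcal T(\chi^*,\chi)}\le-2\tau\kappa\|\rho(\chi)\|_2^2+C\kappa\ell^2Q.\tag{16}$$

Define
$$\Xi=\sup_\chi\big[\mathcal T(\chi^*,\chi)+\tau\kappa\|\rho(\chi)\|_2^2-\operatorname{pen}(\chi)\big].$$
By Jensen's inequality and (16),
$$\mathbb E\,\Xi\le C\kappa\ell^2Q+\log\sum_\chi\exp\big(-\tau\kappa\|\rho(\chi)\|_2^2-\operatorname{pen}(\chi)\big).$$

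To bound the sum, fix an entry $(S,u)$. By (15), and by (11) applied to $S^*$, each of its candidates satisfies $\|\rho(\chi)\|_2^2\ge(4b)^{-2}\|z-z^*\|^2_{H[S]}-400TR$. The triangle inequality then gives
$$\tau\|\rho(\chi)\|_2^2+\|g-z\|_{H[S]}^2\ge c\ell^{-2}\|g-z^*\|_{H[S]}^2-400TR.$$
Summing one lattice coordinate at a time,
$$\sum_{g\in\Lambda}\exp\big(-c\kappa\ell^{-2}\|g-z^*\|_{H[S]}^2\big)\le(C\ell)^{2\kappa R}.$$
Summing over entries with (10), we conclude that $\mathbb E\,\Xi\le C\kappa\ell^2Q+C\kappa TR$.

The selection criterion at $\chi^*$ is at most $\operatorname{pen}(\chi^*)+\Xi$. At $\hat\chi$, by antisymmetry, it is at least
$$\operatorname{pen}(\hat\chi)-\mathcal T(\chi^*,\hat\chi)-\operatorname{pen}(\chi^*)\ge\tau\kappa\|\rho(\hat\chi)\|_2^2-\Xi-\operatorname{pen}(\chi^*).$$
Thus $\tau\kappa\|\rho(\hat\chi)\|_2^2\le2\operatorname{pen}(\chi^*)+2\Xi$. Taking expectations over all outcomes and using (14) gives $\mathbb E\|\rho(\hat\chi)\|_2^2\le C\ell^3TR$.

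By (11), at most $800TR$ edges of $H$ are not coordinates of $\rho(\hat\chi)$. So (15) gives
$$\sum_{e\in H}(\hat z_e-w_e)^2\le32b^2\|\rho(\hat\chi)\|_2^2+2Q+16b^2\cdot800TR.$$
Taking expectations proves (8). ∎

### Proof of Proposition 3

The construction uses the classical doubling bias of maximum likelihood in matched logistic pairs [24]. Let $m=\lceil1/\kappa\rceil$ and $N=\lceil me^{b/4}\rceil$. Compare each of items 1 and 2 with item 3 exactly $N$ times. Add $m$ further items, each compared once with item 1 and once with item 2.

At most three sets of a family meet $\{1,2,3\}$, and the other sets have total volume at most $2m$. Hence $\Gamma\le3/\kappa+2m\le5m$.

Any vector in $[-b/2,b/2]^d$ lies in $\mathcal W^\circ$ after centering. Take $w_1=1$, $w_2=-1$, $w_3=-b/2$, and all other qualities $0$. Among the $m$ further items, let $m_+$ count those that lose to item 1 and beat item 2, and let $m_-$ count those that do the reverse. As $b\to\infty$, $m_\pm/m\to F(\pm1)^2$ in probability.

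By concavity of $\log F$, the negative log-likelihood of any $u$ with $u_1-u_2=\delta$ is at least
$$g(\delta)=-2m_+\log F(\delta/2)-2m_-\log F(-\delta/2).$$
Now consider the vector with $u_1=2$, $u_2=-2$, $u_3=-b/2$, and each further item at $b/2$, $0$ or $-b/2$ according as it has two, one or no wins. Its negative log-likelihood exceeds $g(4)$ by a nonnegative amount with mean $O(me^{-b/2}+Nbe^{-b/2})=o(m)$.

The maximum likelihood value $\hat\delta$ therefore satisfies $g(\hat\delta)\le g(4)+o_P(m)$. The convex function $g/m$ converges pointwise in probability to a strictly convex function. The limit is minimized where $e^{\delta/2}=F(1)^2/F(-1)^2=e^2$, that is, at $\delta=4$. Hence $\hat\delta\to4$ in probability, whereas $w_1-w_2=2$.

The comparisons with item 3 contribute at least $N(\hat\delta-2)^2/2$ to $\sum_e(\hat w_e-w_e)^2$. For large $b$, the expectation is at least $N\ge e^{b/4}\Gamma/5$. ∎

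### Proof of Lemma 4

*The partition.* Let $\Theta=16T(11\ell+\log(8T))$. Write $N(i,A')$ and $N_t(i,A')$ for the numbers of edges from $i$ to $A'$ in $E$ and in $E_t$. We seek a partition with the following property.

> (∗) For every $t$ and all disjoint $A,A'$ with $|A|\ge\kappa d$ and $|A'|\le8|A|$, some $i\in A$ has $N(i,A')\le4TN_t(i,A')+\Theta$.

Assign the edges to parts independently and uniformly, and fix $t,A,A'$. By A.3, a given $i\in A$ violates the inequality with probability at most $e^{-\Theta/(16T)}$. These events are independent over $i\in A$, since they involve disjoint sets of edges.

The number of subsets of $[d]$ of size at most $s$ is at most $\kappa^{-s}(1+\kappa)^d\le e^{s\ell+\kappa d}$. So there are at most $e^{11k\ell}$ relevant pairs $(A,A')$ with $|A|=k$. Property (∗) thus fails with probability at most $2T\sum_{k\ge1}(8T)^{-k}<1$. Fix a partition satisfying it.

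*From $E_t$ to $E$.* If $|U|<8\kappa d$, then $a|U|\le8d\le24\Gamma$ and we are done. Assume otherwise. For $i\in U$, let $x(i)$ and $x_t(i)$ count its edges to other groups in $E$ and in $E_t$. Call $i$ *bad* if $x(i)>8Tx_t(i)+2\Theta$.

Suppose that at least half of $U$ is bad. Color the groups red or blue independently and uniformly. Let $A'$ be the set of blue items, and let $A$ be the set of red bad items with $N(i,A')\ge x(i)/2$. By symmetry, each bad item lies in $A$ with probability at least $1/4$. So some coloring has $|A|\ge|U|/8$, and this pair $(A,A')$ contradicts (∗).

Thus the set $U'$ of items that are not bad has $|U'|\ge|U|/2$. Put $M=16T+4\Theta$. Since $\mu_i/a\ge1/2$, every $i\in U'$ has $x(i)\le M\mu_i/a$. We now build a family by sampling from $U'$.

*Case 1: all $\mu_i>1/\kappa$.* Sample the items of $U'$ independently with probability $q=\kappa a/(4M)$. Given that $i$ is sampled, the expected number of other sampled items in its group is at most $1/4$. The expected number of its edges to sampled items of other groups is at most $\kappa\mu_i/4$.

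By Markov's inequality, with conditional probability at least $1/2$, item $i$ is the only sampled member of its group and has at most $\kappa\mu_i$ edges to sampled items. Take all such items as singletons. Each contributes at least $1/(3\kappa)$ to (1). Taking expectations,
$$\Gamma\ge\frac{q|U'|}{6\kappa}\ge\frac{a|U|}{48M}.$$

*Case 2: all $\mu_i\in[\mu_0,2\mu_0]$.* Sample with probability $q=a/(8M\mu_0)$, which is at most 1 because $a\le4\mu_0$. Given that $i$ is sampled, the expected number of its edges to sampled items of other groups is at most $1/4$. The expected $\mu$-weight of the other sampled items in its group is at most $1/(4\kappa)$.

So with conditional probability at least $1/2$, item $i$ has no such edge and the sampled part of its group has $\mu$-weight at most $3/\kappa$. Keep all such items, grouped as before. Each resulting set has $\operatorname{cr}(A_j)=0$. Since $x/(1+\kappa x)$ is increasing and $\mu_i\le\deg i$, it contributes at least a quarter of its $\mu$-weight to (1). Hence
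$$\Gamma\ge\frac{\mu_0q|U'|}8\ge\frac{a|U|}{128M}.$$

In both cases $a|U|\le128M\Gamma\le CT(\ell+\log T)\Gamma$. ∎

### Proof of Lemma 5

Let $r=\lceil\log_2(2/\kappa)\rceil$, $\gamma=1/(3r)$ and $K=64/\gamma^2$, and let $D=\operatorname{diag}(\mu_i)_{i\in S}$. Define
$$\Psi(\omega,\nu;\Sigma)=\operatorname{tr}\Big[\Big(D-\tfrac K2L_\omega-\operatorname{diag}\nu\Big)\Sigma\Big]+\sum_i\omega_i^*+\sum_i\nu_i.$$
Here $\omega\ge0$ is supported on the monochromatic edges of $E_t[S]$ and satisfies $\sum_{e\ni i}\omega_e\le\mu_i$. The other variables satisfy $0\le\nu_i\le2\mu_i$ and $0\preceq\Sigma\preceq\kappa^{-1}D^{-1}$. We first show that for each $\Sigma$ there is a pair $(\omega,\nu)$ with $\Psi\le R$.

*The embedding.* Write $\Sigma$ as the Gram matrix of vectors $p_i$, and put $a_i=\mu_i\|p_i\|^2$. The constraint on $\Sigma$ is equivalent to
$$\sum_i\mu_ip_ip_i^T\preceq\kappa^{-1}I.\tag{17}$$
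In particular $a_i\le1/\kappa$.

If $\|p_i\|^2>2$, set $\nu_i=2\mu_i$ and put no weight on the edges at $i$. Such an item contributes $2\mu_i-a_i\le0$ to $\Psi$. For all other items set $\nu_i=0$. Those with $a_i<1$ also receive no weighted edges, and they contribute at most $d$ in total.

Divide the remaining items into classes according to three features:

- their color;
- the power of two $a\ge1$ with $a\le a_i<2a$;
- the dyadic interval containing $\mu_i$, with all values above $1/\kappa$ treated as one interval.

There are at most $C\ell^3$ classes. Fix one. Its items satisfy $\mu_i\ge a_i/2\ge a/2$.

*Long edges.* Call an edge $\{i,j\}$ of $E_t$ inside the class *short* if $\|p_i-p_j\|\le\gamma\min\{\|p_i\|,\|p_j\|\}$, and *long* otherwise. By the triangle inequality, a long edge has $\|p_i-p_j\|\ge\frac\gamma2\max\{\|p_i\|,\|p_j\|\}$.

Choose a maximal set of long edges in which each item $i$ has degree at most $\lfloor2\mu_i/a\rfloor$. Give each chosen edge the weight $a/2$, which respects the constraint on $\omega$. Call $i$ *saturated* if it attains its degree bound.

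A saturated item has $\sum_{e\ni i}\omega_e\ge\mu_i/2$, and therefore
$$\sum_{e=\{i,j\}}\omega_e\|p_i-p_j\|^2\ge\gamma^2a_i/8.$$
Summing over the saturated items of all classes gives $\frac K2\operatorname{tr}(L_\omega\Sigma)\ge2\sum_{i\text{ saturated}}a_i$. This cancels their contributions $a_i+\omega_i^*\le2a_i$ to $\Psi$.

*Short edges.* Let $U_0$ be the set of unsaturated items in the class. By maximality, every long edge inside $U_0$ was chosen. So each $i\in U_0$ has at most $2\mu_i/a$ long edges inside $U_0$.

If $j$ is within $r$ short edges of $i$, then
$$\|p_j-p_i\|\le((1+\gamma)^r-1)\|p_i\|\le\|p_i\|/2.$$
The angle between $p_j$ and $p_i$ is then at most $30^\circ$, so $\mu_j\langle p_j,p_i/\|p_i\|\rangle^2\ge3a/4$. By (17), every ball of radius $r$ in the graph of short edges has at most $2/(\kappa a)\le2^r$ items.

In the graph of short edges on $U_0$, pick any center. By the size bound, there is a radius $s<r$ at which the ball of radius $s+1$ is at most twice as large as the ball of radius $s$. Make the smaller ball a group, delete the larger ball, and repeat in the remaining graph.

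The union $U$ of the groups has $|U|\ge|U_0|/2$, and no short edge joins two groups. Lemma 4 therefore applies to $U$. The unsaturated items of the class contribute at most $4a|U_0|\le CT(\ell+\log T)\Gamma$ to $\Psi$.

Summing over the classes and using $d\le3\Gamma$, we obtain
$$\Psi\le R:=CT\ell^3(\ell+\log T)\Gamma,$$
where we take $C\ge3$.

*Duality.* The function $\Psi$ is convex in $(\omega,\nu)$ and affine in $\Sigma$. By A.3, a single pair $(\omega,\nu)$ satisfies $\Psi\le R$ for every $\Sigma$. Let $\beta_1,\beta_2,\dots\ge0$ be the eigenvalues of
$$Y=D^{-1/2}\Big(\tfrac K2L_\omega+\operatorname{diag}\nu\Big)D^{-1/2}.$$
Maximizing $\Psi$ over $\Sigma$ gives
$$\kappa^{-1}\sum_k(1-\beta_k)_++\sum_i\omega_i^*+\sum_i\nu_i\le R.$$
Thus at most $2\kappa R$ eigenvalues are at most $1/2$. Let $V$ be the image under $D^{-1/2}$ of the span of their eigenvectors. Then (5) holds, and for every $f\in\mathbb R^S$,
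$$\operatorname{dist}_\mu(f,V)^2\le2\,(D^{1/2}f)^TY(D^{1/2}f)=K\,\mathcal E_\omega(f)+2\sum_i\nu_if_i^2,$$
which is (6). ∎
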